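# Separation-Free Recovery of Coherent Damped Sinusoids from Nearly the Fewest Gaussian Measurements via Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Mo, Tang and Xu removed the separation condition from atomic norm minimization by means of a Capon-type weight, assuming complete data and linearly independent sources. Under those assumptions the weight alone locates the frequencies. We treat compressed data and arbitrarily coherent sources, where it does not. Consider a fixed multichannel record of length $N$ and rank $r$, composed of $K$ damped sinusoids with decay times at most $\tau$, and take the same $M$ Gaussian measurements in each channel. Suppose that $M\ge K+C(K-r+1)\log^2N$ and that the record is long, $N\ge C\tau M^2$ with $\tau\ge1$. We prove that, with high probability, a sequence of Capon-weighted semidefinite programs converges geometrically to the noiseless signal. Neither the number of measurements nor the rate depends on the separation or on the amplitudes beyond their rank. The excess $M-K$ is optimal up to a factor of order $\log^2N$. The method is stable under small adversarial noise, and it covers undamped sinusoids when the measurements are exponentially tapered.

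**Keywords:** Spectral super-resolution, separation-free, coherent sources, rank awareness, weighted atomic norm

## 1 Introduction

In array processing, spectroscopy and modal analysis, several channels share a few spectral components, and often only a few linear measurements of each channel are available. We ask how many measurements an efficient method needs when the components may be both arbitrarily close and coherent.

Let $a(z)=[1,z,\dots,z^{N-1}]^T$. The signal and the data are

$$X=\sum_{k=1}^K a(z_k)\alpha_k\in\mathbb C^{N\times L},\qquad Y=\Psi X+E. \tag{1}$$

Here the poles $z_k=|z_k|e^{i2\pi f_k}$ are distinct, the $\alpha_k$ are row vectors of amplitudes, $\Psi$ is $M\times N$, and $E$ is noise. Write $r=\operatorname{rank}X$ and $d=K-r$. The rank defect $d$ is positive when sources are coherent or when $L<K$. Identifiability requires $M\ge 2K-r+1=K+d+1$ in the worst case; see [2, 3] and Proposition 1 below.

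Existing methods cover the two ends of the range of $r$. If $r=K$, MUSIC needs barely more than $K$ noiseless measurements and no separation, but this guarantee is lost at $d=1$. Spatial smoothing, the usual remedy, needs shifted subarrays, which a general $\Psi$ does not provide. For a single channel, atomic norm minimization succeeds with $O(K\log N)$ Gaussian measurements under a separation condition [4]. Hankel nuclear norm minimization needs no separation and uses $O(K\log^2N)$ scaled Gaussian measurements [5]; see [6] for a recent fast algorithm. These bounds do not improve with $r$.

Intermediate ranks have been studied for finite dictionaries. Davies and Eldar [3] showed that mixed-norm relaxations cannot exploit rank in the worst case. Greedy and subspace methods [3, 7, 8] and nonconvex penalties [9, 10] were designed to exploit it. Their guarantees do not cover a continuum of atoms without separation.

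Yang, Mo, Tang and Xu [1] showed that a convex program can exploit full rank through a data-dependent weight. For $\Psi=I$, $|z_k|=1$ and $r=K$, they proved that the atomic norm weighted by $(I+\epsilon^{-1}YY^H/L)^{-1}$ recovers arbitrarily close frequencies from noiseless data when $\epsilon$ is small. As $\epsilon\to0$, their weighting function vanishes exactly at the true frequencies. This leaves open what the weight achieves when MUSIC fails.

We show that iterating the weight nearly attains the identifiability bound at every rank. For Gaussian $\Psi$ and $|z_k|\le e^{-1/\tau}$, where $\tau\ge1$ and $N\ge C\tau M^2$, it suffices that

$$M\ge K+C(d+1)\log^2N .$$

Thus the logarithmic cost of compressed sensing is paid only on the rank defect. In particular, $(1+o(1))K$ measurements suffice when $d+1=o(K/\log^2N)$. To our knowledge, no such bound was known for an efficient gridless method. The result holds with high probability for each fixed signal. It does not cover missing entries, or undamped signals measured without a taper. At $r=1$ it has the same order as [5], which needs no damping.

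The method descends from log-det reweighting [11] and its atomic norm form [12]. The potential used in our analysis is a smoothed, gridless version of the subspace penalty of [9]. The main new step is to replace the Toeplitz cone by a cone defined by a Stein inequality. Up to a constant factor, this cone is preserved when the current covariance model is shorted, in the sense of [13], to the unknown signal space. Shorting gives a feasible point whose weighted cost is of order $d+1$ rather than $K$, wherever the poles lie. This point takes the place of a dual certificate.

We write $\|\cdot\|$ for the Euclidean or operator norm and $(\cdot)^\dagger$ for the pseudo-inverse. Positive absolute constants are denoted by $C$ and $c$. For $T\succeq0$, let

$$\delta(T)=\operatorname{tr}\big(T(I+T)^{-1}\big),\qquad \|x\|_T^2=x^HT^\dagger x,$$

with $\|x\|_T=\infty$ outside the range of $T$. For a matrix, $\|X\|_T^2$ is the sum over its columns. The Gaussian width of a set is $\omega(\mathcal S)=\mathbb E\sup_{v\in\mathcal S}|g^Hv|$, where $g$ is standard complex Gaussian. Its radius is $\operatorname{rad}\mathcal S=\sup_{v\in\mathcal S}\|v\|$.

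Section 2 describes the method and states the guarantee. Section 3 proves it, and Section 4 concludes.

## 2 Main Results

### 2.1 Weighted Atomic Norm for Damped Sinusoids

The method is given $\Psi$, $Y$, the rank $r$ and a bound $\nu\ge\|E\|_F$. It needs neither $K$ nor $\tau$. Without noise, $r=\operatorname{rank}Y$ almost surely. Set

$$m=M-r,\qquad s=\frac{c_0m}{\log^2N},\qquad \rho=e^{-C_0M/N},$$

where the absolute constants $c_0$ and $C_0$ are fixed in the proof. We scale $\Psi$ to have independent $\mathcal{CN}(0,1/m)$ entries.

Define the convex cone

$$\mathcal T=\{T\succeq0:\ T_{2:N,\,2:N}\preceq\rho^2\,T_{1:N-1,\,1:N-1}\}.$$

It contains $a(z)a(z)^H$ whenever $|z|\le\rho$. With $\rho=1$ and equality in place of $\preceq$, it would be the Toeplitz cone used in [1]. Let

$$B=(I+\nu^{-2}YY^H)^{-1/2}\Psi,\qquad W(T)=B^H(I+BTB^H)^{-1}B,$$

where the limit is taken if $\nu=0$. For $\Psi=I$, the matrix $W(0)$ is the weight of [1].

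Given a current matrix $T_j$, we consider the semidefinite program (SDP)

$$\begin{aligned}\min_{V,X',T}\ &\operatorname{tr}V\quad\text{subject to}\quad
\begin{bmatrix}V&X'^H\\X'&T\end{bmatrix}\succeq0,\quad \|\Psi X'-Y\|_F\le\nu,\\
&T\in\mathcal T,\quad \operatorname{tr}(W(T_j)T)\le s/2.\end{aligned}\tag{2}$$

For fixed $X'$ and $T$, the least objective value is $\|X'\|_T^2$. By homogeneity, (2) amounts to minimizing the weighted atomic norm objective $\frac12\operatorname{tr}V+\frac12\operatorname{tr}(W(T_j)T)$ and then rescaling.

### 2.2 Reweighting Method

The method has two stages, each starting from a matrix $T_0$. In both, step $j$ computes some $\check T\in\mathcal T$ with $\operatorname{tr}(W(T_j)\check T)\le s/2$ and sets

$$T_{j+1}=T_0+\theta_j\check T. \tag{3}$$

Here $\theta_j$ is the largest number in $(0,1]$ for which $\delta(BT_{j+1}B^H)\le\delta(BT_0B^H)+s$.

**Initialization.** Start from $T_0=0$ and take $\lceil\log_2r\rceil$ steps. At each step, choose $\check T$ to minimize $\operatorname{tr}(I+\check T)^{-1}$ within additive error $1$; this is an SDP. Let $T^\sharp$ be the iterate with the largest $\delta(T_j)$.

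**Main loop.** Restart from $T_0=T^\sharp$, with $X_0=0$ and $D_0=\|Y\|_F^2$. At step $j$, take any feasible point of (2) with value at most $D_j/8$, and call its components $X_{j+1}$ and $\check T$. Apply (3) and set $D_{j+1}=D_j/(8\theta_j)$. If no such point exists, stop and use $X_j$ for all later iterates.

### 2.3 Separation-Free, Rank-Aware Guarantee

**Theorem 1.** *There are absolute constants $c_0,C_0,c,C$ with the following property. Fix $X\ne0$ as in (1), with distinct poles satisfying $|z_k|\le e^{-1/\tau}$ for some $\tau\ge1$. Let $r$ be its rank and $\sigma$ its smallest nonzero singular value. Let $\Psi$ be Gaussian as above, and assume that*

$$M\ge K+C(K-r+1)\log^2N,\qquad N\ge C\tau M^2. \tag{4}$$

*Then, with probability at least $1-N^{-10}$, the following holds for all $0\le\nu\le c\sigma/M$ and all $E$ with $\|E\|_F\le\nu$. The iterates of the main loop satisfy*

$$\|X_j-X\|_F\le CM\Big(2^{-j}+\frac\nu\sigma\Big)\|X\|_F,\qquad j\ge0. \tag{5}$$

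Without noise, $O(\log(M/\epsilon))$ programs therefore give relative accuracy $\epsilon$, whatever the separation or the dynamic range. If $K$ is known and no $\alpha_k$ vanishes, Prony's method applied to $X_j$ finds the poles with error $O(2^{-j})$. The constant in this last bound depends on the signal. Close poles can also make $\sigma$ small, which matters in the presence of noise.

**Corollary 1.** *Let $X^\circ=\sum_ka(e^{i2\pi f_k})\alpha_k$ have distinct frequencies and rank $r\ge1$. Let $Y=\Psi\operatorname{diag}(e^{-t/\tau})_{t=0}^{N-1}X^\circ$ with $\tau\ge1$. Under (4), the method recovers $X^\circ$ in the limit with probability at least $1-N^{-10}$.*

*Proof.* Apply Theorem 1 to $X=\operatorname{diag}(e^{-t/\tau})X^\circ$. ∎

The next result, a version of the bounds in [2, 3], shows that the first condition in (4) is nearly necessary.

**Proposition 1.** *Let $N\ge2K$ and $M\le2K-r$. Take distinct poles with $|z_k|<e^{-1/\tau}$ and nonzero scalars $b_k$. For every $\Psi$, the signal*

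$$X=\Big[a(z_1),\dots,a(z_{r-1}),\ \sum_{k=1}^Kb_ka(z_k)\Big]$$

*has the same measurements as another signal of this form.*

*Proof.* Fix $z_1,\dots,z_{r-1}$. The last column of $\Psi X$ consists of $M$ holomorphic functions of the $2K-r+1>M$ variables $b_1,\dots,b_K,z_r,\dots,z_K$. Their common level sets therefore have no isolated points. Distinct nearby parameters give distinct signals, because any $2K$ distinct atoms are linearly independent. ∎

## 3 Proof of Theorem 1

Let $\mathcal A=\operatorname{span}\{a(z_k)\}$, and let the columns of $U$ be an orthonormal basis of the range of $X$. Put $P=I-UU^H$, and let $P_0$ be the orthogonal projector onto $\mathcal A^\perp$. Then $P-P_0$ projects onto the $d$-dimensional space $P\mathcal A$.

The constants are chosen in the order $C_0$, $c_0$, and then those in the hypotheses and conclusion of the theorem. By (4), we may assume that $s/(d+1)$ exceeds any given absolute constant, that $24s\le M$ and $\log N\le M$, and that $|z_k|\le\rho$. Put $\eta=N^{-5}$ and $\kappa=\nu/\sigma$.

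We use the identities

$$\|x\|_{I+T}^2=\min_y\big(\|y\|_T^2+\|x-y\|^2\big),\qquad x^HW(T)x=\min_y\big(\|y\|_T^2+\|B(x-y)\|^2\big). \tag{6}$$

The function $\delta$ is monotone and subadditive. It satisfies $\delta(FF^H)=\delta(F^HF)$, and $\delta(\lambda T)\le\lambda\delta(T)$ for $\lambda\ge1$. By interlacing, a rank-$k$ change of $F$ changes $\delta(FF^H)$ by at most $k$.

Call $T\in\mathcal T$ **tame** if $\delta(P_0TP_0)\le24s$. We first construct a comparison matrix for every tame $T$. We then show that the measurements certify tameness, and finally analyze the iteration.

### 3.1 Continuation beyond the Record

We begin with a power bound for contractions.

**Lemma 1.** *Let $\Phi$ be a contraction on a finite-dimensional Hilbert space, and let $n,\tau\ge1$. Suppose that its spectral radius is at most $e^{-1/\tau}$ and that at most $n$ of its singular values exceed $e^{-1/\tau}$. Then $\|\Phi^t\|\le\tau C^ne^{-t/(4\tau)}$ for all $t\ge0$.*

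*Proof.* Write $\Phi=\Phi_0+R$, where $\|\Phi_0\|\le e^{-1/\tau}$, $\operatorname{rank}R\le n$ and $\|R\|\le1/\tau$. For $|z|\le e^{1/(2\tau)}$ we have $\|(I-z\Phi_0)^{-1}\|\le3\tau$. On this disc,

$$G(z)=(I-z\Phi_0)^{-1}(I-z\Phi)=I-z(I-z\Phi_0)^{-1}R$$

is invertible, has norm at most $6$, and has at most $n$ singular values above $1$. Hence $u=\log(6^n/|\det G|)$ is harmonic and nonnegative, and $\|G^{-1}\|\le e^u$.

On $|z|=e^{-1/\tau}$, the matrix $G^{-1}=I+z(I-z\Phi)^{-1}R$ has norm at most $3$ and differs from $I$ by rank at most $n$. So $u\le n\log18$ there. Along each ray, the radii $e^{-1/\tau}$ and $e^{1/(4\tau)}$ are at bounded hyperbolic distance in the disc of radius $e^{1/(2\tau)}$. Harnack's inequality gives $u\le Cn$ on $|z|=e^{1/(4\tau)}$. Thus $\|(I-z\Phi)^{-1}\|\le\tau C^n$ on that circle, and Cauchy's estimate finishes the proof. ∎

By Douglas's factorization lemma, $FF^H\in\mathcal T$ if and only if the rows of $F$ are $h\Phi^t$, $0\le t<N$, for some row vector $h$ and some $\Phi$ with $\|\Phi\|\le\rho$. For each $T\in\mathcal T$, fix such a representation with $F$ square. Let $\tilde F$ have rows $h\Phi^t$ for all $t\ge0$. Likewise, let $\tilde x\in\ell^2$ be the continuation of $x\in\mathcal A$ as a sum of exponentials, and let $\tilde{\mathcal A}$ be the space of these continuations.

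We identify $\mathbb C^N$ with the first $N$ coordinates of $\ell^2$. Denote by $J$ the projector onto them and by $Z$ the backward shift, so that $Z\tilde F=\tilde F\Phi$.

**Lemma 2.** *If $T=FF^H$ is tame, then for all $\xi$ and all $x\in\mathcal A$,*

$$\|\tilde F\xi-\tilde x\|^2\le(1+\eta^2)\|F\xi-x\|^2+\eta^2\|\xi\|^2 .$$

*Proof.* The matrix $G=[F,\lambda a(z_1),\dots,\lambda a(z_K)]$ again has rows $h\Phi^t$, for a new $h$ and $\Phi$ with $\|\Phi\|\le\rho$. It has at most $2N$ columns, and $\delta(G^HG)\le K+24s\le2M$. It suffices to prove

$$\tilde G^H\tilde G\preceq(1+\eta^2)G^HG+\eta^2I \tag{7}$$

and then let $\lambda\to\infty$.

Suppose first that $\delta(\tilde G^H\tilde G)\le3M$. In the norm $|\xi|^2=\|\xi\|^2+\|\tilde G\xi\|^2$ we have

$$|\Phi\xi|^2\le|\xi|^2-(1-\rho^2)\|\xi\|^2.$$

At most $6M$ eigenvalues of $\tilde G^H\tilde G$ exceed $1$. Hence, on a subspace of codimension at most $6M$,

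$$|\Phi\xi|^2\le\tfrac12(1+\rho^2)|\xi|^2\le\rho^{1/2}|\xi|^2 .$$

Lemma 1, with $4N/(C_0M)$ in place of $\tau$, bounds the norm of $\Phi^N$ by $NC^{6M}e^{-C_0M/16}$. This is at most $\eta/2$ if $C_0$ is large. Therefore

$$\|\tilde G\xi\|^2-\|G\xi\|^2=\|\tilde G\Phi^N\xi\|^2\le\tfrac14\eta^2|\xi|^2,$$

which implies (7).

In turn, (7) gives $\delta(\tilde G^H\tilde G)\le2M(1+\eta^2)+2N\eta^2<3M$. The same reasoning applies to $\theta G$ for $0\le\theta\le1$. So the continuous function $\delta(\theta^2\tilde G^H\tilde G)$, which vanishes at $\theta=0$, never reaches $3M$. The supposition therefore holds. ∎

For tame $T$, define a Hilbert norm on $\mathcal A$ by

$$|x|_T^2=\min_\xi\big(\|\xi\|^2+\|\tilde x-\tilde F\xi\|^2\big).$$

By (6) and Lemma 2,

$$\|x\|_{I+T}^2\le|x|_T^2\le2\|x\|_{I+T}^2 . \tag{8}$$

Let $S$ be the shift on $\mathcal A\cong\tilde{\mathcal A}$, given by $Sa(z_k)=z_ka(z_k)$. Replacing $\xi$ by $\Phi\xi$ in the minimum shows that $|Sx|_T\le|x|_T$.

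### 3.2 Construction of the Comparison Matrix

**Proposition 2.** *For every tame $T$ and every $\mu\ge0$, there is $T^\star\in\mathcal T$ with range $\mathcal A$ such that*

$$\|x\|_{I+T}^2+\mu\|x\|^2\le\|x\|_{T^\star}^2\le11\big(\|x\|_{I+T}^2+\mu\|x\|^2\big),\qquad x\in\mathcal A .$$

*Proof.* The shift $S$ is a contraction for the norm $|x|^2=|x|_T^2+\mu|x|_0^2$. By Lemma 1 with $n=K$, there is an integer $p\le C\tau M$ such that $|S^px|\le|x|/4$ for all $x$. The second condition in (4) ensures that $\rho^{-p}\le2$. Define

$$|x|_\star^2=\sum_{t\ge0}\rho^{-2t}\big(|S^tx|^2-|S^{t+1}x|^2\big).$$

All terms are nonnegative. Grouping them in blocks of length $p$ gives

$$|x|^2\le|x|_\star^2\le\sum_{k\ge0}4^{k+1}16^{-k}|x|^2=\tfrac{16}3|x|^2 .$$

Shifting the summation index gives $|Sx|_\star\le\rho|x|_\star$.

Let the columns of $F^\star$ be an orthonormal basis of $\mathcal A$ for $|\cdot|_\star$. Then $SF^\star=F^\star\Phi^\star$ with $\|\Phi^\star\|\le\rho$, so $T^\star=F^\star F^{\star H}$ belongs to $\mathcal T$. Since $\|x\|_{T^\star}=|x|_\star$, the claim follows from (8). ∎

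### 3.3 Properties of the Measurement Matrix

We use the following standard results. Let $\Gamma$ have $m$ rows and independent $\mathcal{CN}(0,1/m)$ entries, and let $\mathcal S$ be a subset of the unit ball.

* **(G1)** If $\omega(\mathcal S)\le c\sqrt m$, then $\big|\|\Gamma v\|^2-\|v\|^2\big|\le1/2$ on $\mathcal S$ with probability at least $1-2e^{-cm}$. This follows from [14, Theorem 3.1] and the majorizing measure theorem.
* **(G2)** If $\omega(\mathcal S)\le\sqrt m$ and $G$ is a standard Gaussian matrix, then $\sup_{u\in\mathcal S,\,w\in\mathcal W}|u^HGw|$ has $L^m$ norm at most $C(\sqrt m\operatorname{rad}\mathcal W+\omega(\mathcal W))$. This is Chevet's inequality combined with Gaussian concentration [15].
* **(G3)** A centered $N\times N$ matrix $G$ with jointly Gaussian entries satisfies $\mathbb E\|G\|\le C\sqrt{\log N}\max(\|\mathbb EGG^H\|,\|\mathbb EG^HG\|)^{1/2}$ [16].

Let $\mathcal D$ be the cone of finite-rank operators $R\succeq0$ on $\ell^2$ with $ZRZ^H\preceq R$. Part (a) of the next lemma adapts the random Hankel matrix argument of [5].

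**Lemma 3.** *(a) The set $\{Jw:\ ww^H\preceq R,\ R\in\mathcal D,\ \operatorname{tr}R\le n\}$ has width at most $C\sqrt n\log N$.*

*(b) With probability at least $1-Ne^{-cm/\log N}$, every $R\in\mathcal D$ supported on $\mathbb C^N$ satisfies $\operatorname{tr}(\Gamma R\Gamma^H)\ge\frac12\operatorname{tr}R$.*

*Proof.* (a) Each $Z^jw$ equals $R^{1/2}\zeta_j$ for some $\|\zeta_j\|\le1$. Hence the matrix $\mathsf H_{ij}=w_{i+j}/\sqrt{j+1}$, $0\le i,j<N$, has nuclear norm at most $\sqrt{n(1+\log N)}$. For $t=i+j<N$, put

$$G_{ij}=\frac{2(i+1)\sqrt{j+1}}{(t+1)(t+2)}\,g_t,$$

and put $G_{ij}=0$ otherwise. Then $g^HJw=\operatorname{tr}(G^H\mathsf H)$. The matrices $\mathbb EGG^H$ and $\mathbb EG^HG$ are diagonal. Their entries are bounded, respectively, by

$$4(i+1)^2\sum_{t\ge i}(t+1)^{-3}\le C\quad\text{and}\quad4(j+1)\sum_{t\ge j}(t+2)^{-2}\le C.$$

Now apply (G3).

(b) Regard $Z$ as an $N\times N$ matrix. With $\Sigma=R-ZRZ^H\succeq0$, we have $R=\sum_jZ^j\Sigma(Z^H)^j$. Consequently

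$$g^HRg=\operatorname{tr}(\Sigma\mathsf L\mathsf L^H),\qquad \operatorname{tr}R=\operatorname{tr}(\Sigma\mathsf D),$$

where $\mathsf L=\sum_tg_t(Z^H)^t$ and $\mathsf D=\mathbb E\mathsf L\mathsf L^H=\operatorname{diag}(1,\dots,N)$. It suffices to show that the average of $m$ independent copies of $\mathsf K=\mathsf D^{-1/2}\mathsf L\mathsf L^H\mathsf D^{-1/2}$ dominates $I/2$.

Put $G_t=\mathsf D^{-1/2}(Z^H)^t$. Then $\sum_tG_tG_t^H=I$ and $\sum_tG_t^HG_t\preceq(1+\log N)I$. Wick's formula gives

$$\mathbb E\mathsf K^2=I+\sum_{t,u}G_tG_u^HG_uG_t^H\preceq\ell I,\qquad \ell=2+\log N .$$

Since $\mathsf K\succeq0$, it follows that $\mathbb Ee^{-\theta\mathsf K}\preceq e^{-\theta+\theta^2\ell/2}I$ for $\theta>0$. The matrix Laplace transform method [16], with $\theta=1/(2\ell)$, bounds the failure probability by $Ne^{-m/(8\ell)}$. ∎

Next we show that the shift structure survives when $\mathcal A$ is projected out.

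**Lemma 4.** *There is an $N\times N$ unitary matrix $\Xi$, depending only on $\mathcal A$, with the following property. For tame $T$, put $\hat T=P_0TP_0(I+P_0TP_0)^{-1}$. Then some $R\in\mathcal D$ supported on $\mathbb C^N$ satisfies*

$$\Xi^H\hat T\Xi\preceq R\preceq\Xi^H\hat T\Xi+N^{-2}I .$$

*Proof.* Let $\Theta$ be multiplication by the Blaschke product with zeros $\bar z_k$. It is a lower triangular isometry of $\ell^2$ with range $\tilde{\mathcal A}^\perp$, and $\Theta^H$ commutes with $Z$. The contraction $\Xi_0=P_0J\Theta$ satisfies $\Xi_0=\Xi_0J$ and $\Xi_0\Theta^H=P_0J$. Define $\Xi$ by the polar decomposition $\Xi_0=\Xi|\Xi_0|$ on $\mathbb C^N$.

For $T=FF^H$, put

$$\Lambda=(I+F^HP_0F)^{-1/2},\qquad O=\Theta^H\tilde F\Lambda,\qquad O_1=|\Xi_0|O=\Xi^HP_0F\Lambda .$$

Then $O_1O_1^H=\Xi^H\hat T\Xi\preceq I$. Let $\zeta$ be a unit vector and $\xi=\Lambda\zeta$, so that $\|\xi\|^2+\|O_1\zeta\|^2=1$. Lemma 2 with $x=(I-P_0)F\xi$ gives

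$$\|O\zeta\|^2=\operatorname{dist}^2(\tilde F\xi,\tilde{\mathcal A})\le\|O_1\zeta\|^2+\eta^2 .$$

Since $(I-|\Xi_0|)^2\preceq I-|\Xi_0|^2$, this implies $\|O-O_1\|\le\eta$.

Moreover, $ZO=O\Phi'$ with $\Phi'=\Lambda^{-1}\Phi\Lambda$, and

$$\|\Phi'\zeta\|^2=\|\Phi\xi\|^2+\|\Xi_0ZO\zeta\|^2\le1+\eta^2 .$$

Hence $ZO_1O_1^HZ^H\preceq O_1O_1^H+C\eta I$ on $\mathbb C^N$. Take $R=O_1O_1^H+C\eta\operatorname{diag}(N,N-1,\dots,1)$. ∎

Write $\gamma(T)=\|U\|_{I+T}^2$. The iterates depend on $\Psi$, so we need estimates that are uniform over the following two subsets of the unit ball:

$$\mathcal V=\{v=P(y-x):\ x\in\mathcal A,\ \|y\|_T^2+\|v\|^2\le1\text{ for some tame }T\},$$

$$\mathcal U=\{u\in\mathbb C^r:\ uu^H\preceq U^H(I+T)^{-1}U\text{ for some tame }T\text{ with }\gamma(T)\le250s\}.$$

**Lemma 5.** *Both $\mathcal V$ and $\mathcal U$ have width at most $C\sqrt s\log N=C\sqrt{c_0m}$.*

*Proof.* Every $v\in\mathcal V$ is the sum of $P_0y$ and a vector in the unit ball of $P\mathcal A$. The latter contributes at most $\sqrt d$ to the width. Write $y=F\xi$ with $\|\xi\|=\|y\|_T$. Since $\|\xi\|^2+\|P_0F\xi\|^2\le1$, we have $P_0yy^HP_0\preceq\hat T$. Lemmas 4 and 3(a) now give the bound for $\mathcal V$.

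For $\mathcal U$, write $|x|_T^2=\tilde x^HG\tilde x$, where $G$ acts on $\tilde{\mathcal A}$. Then $0\preceq G\preceq I$ and $S^HGS\preceq G$. Truncation is a contraction from $\tilde{\mathcal A}$ onto $\mathcal A$, so (8) gives

$$\operatorname{tr}G\le2\operatorname{tr}\big((I-P_0)(I+T)^{-1}\big)\le2(\gamma(T)+d)\le Cs .$$

By (8), we also have $|u^H\xi|\le|U\xi|_T$ for all $\xi$. Extending this functional to $\tilde{\mathcal A}$ gives $u=\tilde U^Hq$ for some $q$ with $qq^H\preceq G$. Here $\|\tilde U\|\le\sqrt2$.

On $\tilde{\mathcal A}$, the operator $I-S^HS$ has rank one, and hence $I-SS^H=bb^H$ for some $b$. The map $\Omega q=(b^H(S^H)^tq)_{t\ge0}$ is therefore an isometry into $\ell^2$, and $Z\Omega=\Omega S^H$. It follows that $R=\Omega G\Omega^H$ lies in $\mathcal D$ and that $w=\Omega q$ satisfies $ww^H\preceq R$. By Lemma 1,

$$\|w-Jw\|=\|(S^H)^Nq\|\le\eta.$$

Thus $u$ is within $2\eta$ of $\tilde U^H\Omega^HJw$. The map $\tilde U^H\Omega^H$ does not depend on $T$, so Lemma 3(a) finishes the proof. ∎

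Fix $c_0$ so small that (G1) and (G2) apply to these sets. Let the columns of $Y_\perp$ be an orthonormal basis of the orthogonal complement of the range of $\Psi X$. Put

$$B_0=Y_\perp^H\Psi,\qquad Q=(\Psi U)^\dagger\Psi .$$

Almost surely, $B_0=B_0P$ has $m$ rows and $Q=U^H+QP$.

**Proposition 3.** *With probability at least $1-N^{-10}$, the following statements hold. In (i) and (iii), $T$ is any tame matrix, $x\in\mathcal A$, $y$ lies in the range of $T$, $v=P(y-x)$, and $\beta^2=\|y\|_T^2+\|v\|^2$.*

*(i) $\frac12\beta^2\le\|y\|_T^2+\|B_0v\|^2\le2\beta^2$.*

*(ii) Every $T\in\mathcal T$ with $\delta(B_0TB_0^H)\le4s$ is tame.*

*(iii) $\|(\Psi U)^\dagger\|\le C\sqrt M$ and $\|Qv\|\le C\sqrt M\beta$. If $\gamma(T)\le250s$, then also $\|UQv\|_{I+T}\le C\beta$.*

*(iv) $\frac12\|X\|_F\le\|\Psi X\|_F\le2\sqrt M\|X\|_F$.*

*Proof.* The matrices $\Psi U$ and $\Psi P$ are independent. With $\Delta=(U^H\Psi^H\Psi U)^{1/2}$, we may therefore write

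$$B_0=\Gamma P,\qquad QP=\Delta^{-1}\Gamma'P,$$

where $\Gamma$, $\Gamma'$ and $\Delta$ are independent, and $\Gamma$ and $\Gamma'$ have independent $\mathcal{CN}(0,1/m)$ entries. Statement (i) is (G1) for $\mathcal V$, by homogeneity. Statement (iv) is Gaussian concentration.

For (ii), suppose that $T\in\mathcal T$ is not tame, and scale it down until $\delta(P_0TP_0)=24s$. By (i),

$$I+F^HP_0\Gamma^H\Gamma P_0F\preceq2(I+F^HP_0F).$$

Use this bound, then Lemma 4, and then Lemma 3(b) for $\Gamma\Xi$. On the event $\|\Gamma\|_F^2\le N^2$, we obtain

$$\delta(\Gamma P_0TP_0\Gamma^H)\ge\tfrac12\operatorname{tr}(\Gamma\hat T\Gamma^H)\ge\tfrac12(12s-1).$$

The difference $B_0F-\Gamma P_0F$ has rank at most $d$. Hence $\delta(B_0TB_0^H)\ge6s-d-1>4s$. By monotonicity the same holds before scaling, which proves (ii).

For (iii), divide the $r$ indices into at most $C(1+r/m)$ blocks of size at most $cm$. A diagonal block of $\Delta^{-2}$ of size $k$ is distributed as the inverse Gram matrix of an $(m+k)\times k$ matrix with independent $\mathcal{CN}(0,1/m)$ entries. By (G1), all these blocks have norm at most $2$, except with probability $2re^{-cm}$. In that case

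$$\|\Delta^{-1}\|^2\le C(1+r/m),\qquad \|\Delta^{-1}\|_F^2\le2r . \tag{9}$$

This gives the first bound in (iii).

Condition on singular values of $\Delta$ satisfying (9), and set $\mathcal W=\Delta^{-1}\Gamma'\mathcal V$. Apply (G2) to $\sqrt m\,\Gamma'^H$ and $\mathcal V$ twice: once with the image of the unit ball under $\Delta^{-1}$, and once with the single point $\Delta^{-1}g$, averaging over $g$. This yields

$$\|\operatorname{rad}\mathcal W\|_{L^m}\le C\sqrt{1+r/m},\qquad \|\omega(\mathcal W)\|_{L^m}\le C\sqrt r .$$

Markov's inequality gives the second bound in (iii), and also the third if $r\le m$.

If $r>m$, note that $\mathcal W$ has the same law as $O\mathcal W$, where $O$ is an independent Haar unitary matrix. An $r\times r$ standard Gaussian matrix has the form $G=O|G|$ with independent factors, and $\mathbb E|G|$ is a multiple of $I$ that is at least $c\sqrt r\,I$. Jensen's inequality (the Marcus–Pisier comparison) and (G2) give

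$$\Big\|\sup_{u\in\mathcal U,\,w\in\mathcal W}|u^HOw|\Big\|_{L^m}\le\frac C{\sqrt r}\big\|\sqrt m\operatorname{rad}\mathcal W+\omega(\mathcal W)\big\|_{L^m}\le C .$$

Since $\|UQv\|_{I+T}\le\sup_{u\in\mathcal U}|u^HQv|$, Markov's inequality proves the third bound.

The total failure probability is at most $CNe^{-cm/\log N}$, which is below $N^{-10}$ by (4). ∎

### 3.4 Convergence of the Iteration

From now on we work on the event of Proposition 3, and the argument is deterministic. We first compare $B$ with $B_0$:

$$\tfrac12\|B_0x\|^2\le\|Bx\|^2\le2\|B_0x\|^2+3\kappa^2\|Qx\|^2,\qquad x\in\mathbb C^N . \tag{10}$$

Indeed, $\|Bx\|^2=\min_\xi(\|\Psi x-Y\xi\|^2+\nu^2\|\xi\|^2)$. The lower bound follows from $B_0x=Y_\perp^H(\Psi x-Y\xi+E\xi)$. For the upper bound, choose $\xi$ with $X\xi=UQx$ and $\|\xi\|\le\|Qx\|/\sigma$.

By (10) and Proposition 3(ii), every $T\in\mathcal T$ with $\delta(BTB^H)\le2s$ is tame. In particular, all iterates of both stages are tame. The next lemma shows that the cost of a step is governed by the rank defect.

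**Lemma 6.** *Put $\varepsilon=110(d+1)/s$. For every tame $T$, there is $T'\in\mathcal T$ with $\operatorname{tr}(W(T)T')\le s/2$ and*

$$\|x\|_{T'}^2\le\varepsilon\big(\|x\|_{I+T}^2+r\kappa^2\|x\|^2\big),\qquad x\in\mathcal A .$$

*Proof.* Take $T^\star$ from Proposition 2 with $\mu=r\kappa^2$. For $x\in\mathcal A$, insert the minimizer of the first identity in (6) into the second. By (10) and Proposition 3(i) and (iii),

$$x^HW(T)x\le(4+C\kappa^2M)\|x\|_{I+T}^2\le5\|x\|_{T^\star}^2 .$$

If $x$ lies in the range of $U$, then (10) gives the stronger bound

$$x^HW(T)x\le\|Bx\|^2\le3\kappa^2\|x\|^2\le\tfrac3r\|x\|_{T^\star}^2 .$$

Choose an orthonormal basis $x_1,\dots,x_K$ of $\mathcal A$ for $\|\cdot\|_{T^\star}$ whose first $r$ vectors span the range of $U$. Then $T^\star=\sum_kx_kx_k^H$, so $\operatorname{tr}(W(T)T^\star)\le3+5d$. Take $T'=sT^\star/(10(d+1))$. ∎

**Lemma 7.** *In either stage, $\prod_{i<j}\theta_i^{-1}\le2^j$.*

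*Proof.* Let $\phi(T)=\log\det(I+BTB^H)$, a concave function with gradient $W(T)$. Since $T_j\succeq T_0$,

$$\phi(T_0+\check T)\le\phi(T_j+\check T)\le\phi(T_j)+s/2 .$$

Suppose that $\theta_j<1$. For $\theta_j\le\theta\le1$ and $T=T_0+\theta\check T$,

$$\theta\frac{d\phi(T)}{d\theta}=\delta(BTB^H)-\operatorname{tr}(W(T)T_0)\ge\delta(BTB^H)-\delta(BT_0B^H)\ge s .$$

In all cases, then, $\phi(T_{j+1})\le\phi(T_j)+s/2+s\log\theta_j$. Sum over the steps and use $\phi(T_j)\ge\phi(T_0)$ and $e^{1/2}<2$. ∎

**Proposition 4.** *The initialization satisfies $\gamma(T^\sharp)\le250s$.*

*Proof.* Split the trace defining $\delta(T)$ along $I=UU^H+P$. The compression of $(I+T)^{-1}$ to the range of $P$ dominates the inverse of the compression of $I+T$. For tame $T$, this gives

$$0\le\delta(T)-r+\gamma(T)\le\delta(PTP)\le25s . \tag{11}$$

The first inequality holds for every $T\succeq0$.

Write $\gamma_j=\gamma(T_j)$. Lemma 6 supplies a feasible $T'$ with

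$$\gamma(T')\le\varepsilon(\gamma_j+r^2\kappa^2)\le(\gamma_j+1)/8.$$

The computed matrix therefore satisfies $\delta(\check T)\ge r-(\gamma_j+1)/8-1$. It is tame, because

$$\delta(B\check TB^H)\le\delta(BT_jB^H)+\operatorname{tr}(W(T_j)\check T)\le2s .$$

By (11), $\gamma(\check T)\le\gamma_j/8+27s$. Hence, whenever $\gamma_j\ge216s$,

$$\gamma_{j+1}\le\gamma(\check T)/\theta_j\le\gamma_j/(4\theta_j).$$

Since $\gamma_0=r$, Lemma 7 shows that $\gamma_j<216s$ for some $j\le\lceil\log_2r\rceil$. Thus $\delta(T^\sharp)\ge r-216s$, and (11) gives $\gamma(T^\sharp)\le241s$. ∎

We can now complete the proof of Theorem 1. In the main loop $T_j\succeq T^\sharp$, so $\gamma(T_j)\le250s$. Every computed iterate with $j\ge1$ satisfies

$$\|X_j\|_{T_j}^2\le D_j,\qquad \|\Psi(X_j-X)\|_F\le2\nu .$$

Let $y$ and $x$ be corresponding columns of $X_j$ and $X$. Put $q=\Psi(y-x)$ and $v=P(y-x)$. Then

$$\|B_0v\|\le\|q\|,\qquad y-x=v-UQv+U(\Psi U)^\dagger q .$$

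Proposition 3(i) gives $\beta^2\le2(\|y\|_{T_j}^2+\|q\|^2)$. Apply Proposition 3(iii) to the displayed decomposition and sum over the columns. This yields

$$\|X_j-X\|_F^2\le CM(D_j+\nu^2),\qquad \|X\|_{I+T_j}^2\le C(D_j+M\nu^2). \tag{12}$$

Both bounds also hold at $j=0$, by Proposition 3(iv).

Let $D_*=M\kappa^2\|X\|_F^2$, so that $D_*\ge M\nu^2$. By Lemma 6 and (12), the pair $(X,T')$ gives a feasible point of (2) with value at most $C\varepsilon(D_j+D_*)$. Condition (4) makes $C\varepsilon\le1/16$. The loop can therefore stop only when $D_j<D_*$.

While the loop runs, Lemma 7 and Proposition 3(iv) give

$$D_j\le4^{-j}D_0\le9M4^{-j}\|X\|_F^2.$$

In either case, (12) implies

$$\|X_j-X\|_F^2\le CM^2(4^{-j}+\kappa^2)\|X\|_F^2 ,$$

which proves (5). ∎

## 4 Conclusion

For damped sinusoids observed over a sufficiently long record, Capon-weighted convex programs need only $K+O((K-r+1)\log^2N)$ Gaussian measurements per channel, with no separation condition. The excess over $K$ is optimal up to the logarithmic factor at every rank.

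Damping is used to make the shift a contraction on the signal space, and Gaussianity is used to control the measurements after the range of the data is projected out. Whether the same count suffices for undamped signals under untapered Gaussian measurements remains open, as does the corresponding question for sparse arrays.

## References

[1] Z. Yang, Y.-L. Mo, G. Tang and Z. Xu, "Separation-free spectral super-resolution via convex optimization," arXiv:2211.15361, 2022.

[2] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust. Speech Signal Process.*, 1989.

[3] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[4] R. Heckel and M. Soltanolkotabi, "Generalized line spectral estimation via convex optimization," *IEEE Trans. Inf. Theory*, 2018.

[5] J.-F. Cai, X. Qu, W. Xu and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," *Appl. Comput. Harmon. Anal.*, 2016.

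[6] X. Wu, J.-F. Cai, Z. Xu and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032, 2026.

[7] K. Lee, Y. Bresler and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[8] J. M. Kim, O. K. Lee and J. C. Ye, "Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing," *IEEE Trans. Inf. Theory*, 2012.

[9] J. C. Ye, J. M. Kim and Y. Bresler, "Improving M-SBL for joint sparse recovery using a subspace penalty," arXiv:1503.06679, 2015.

[10] A. Petrosyan, K. Pieper and H. Tran, "Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: Algorithm and analysis," arXiv:2311.12282, 2023.

[11] M. Fazel, H. Hindi and S. Boyd, "Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices," *Proc. American Control Conf.*, 2003.

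[12] Z. Yang and L. Xie, "Enhancing sparsity and resolution via reweighted atomic norm minimization," *IEEE Trans. Signal Process.*, 2016.

[13] W. N. Anderson and G. E. Trapp, "Shorted operators II," *SIAM J. Appl. Math.*, 1975.

[14] F. Krahmer, S. Mendelson and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 2014.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.
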